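# OPTIMAL REFINEMENT RULES FOR SIMPLICIAL ALGORITHMS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A refinement rule is a face-to-face triangulation of the unit $n$-simplex that is copied affinely into other simplices, whatever their shape. Talman and Yamamoto triangulate a polytope with a rule having $d^{-n}$ simplices and state that the mesh size is at most $d$ times the diameter. We show that the worst-case factor is $\min\{1,\lceil n/2\rceil d\}$, and we determine how far it can be improved. For all $n\ge1$ and $0<\varepsilon<1$, the smallest rule that multiplies the diameter of every $n$-simplex by at most $\varepsilon$ has
$$\Big(\Theta\big(n^{1/4}+\sqrt{(1-\varepsilon)n}\,/\varepsilon\big)\Big)^n$$
simplices, with absolute constants. We also prove a lower bound for arbitrary triangulations. For every $n$-polytope $C$ and every norm with unit ball $K$, a triangulation of $C$ with sufficiently small mesh size $\delta$ has at least $(c\sqrt n/\delta)^n\operatorname{vol}C/\operatorname{vol}K$ simplices, where $c>0$ is absolute.

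**Key words:** simplicial algorithm, stationary point, triangulation, mesh size, lower bound, edgewise subdivision

## 1. INTRODUCTION

A simplicial algorithm replaces a function by its piecewise linear approximation on a triangulation, so that its accuracy depends on the mesh size. Talman and Yamamoto [16] gave such an algorithm for finding a stationary point of a continuous function $f$ on an $n$-dimensional polytope $C$. Their error bound is $\gamma=\max_\sigma\operatorname{diam}f(\sigma)$, where $\sigma$ ranges over the simplices [16, Lemma 3.4].

To make $\gamma$ small they extend the V-triangulation of Doup and Talman [8] to simple polytopes. They first cut $C$ into coarse simplices and then cut each of these, by one fixed rule, into $d^{-n}$ simplices. In [16, Section 5] the resulting mesh size is stated to be at most $d\cdot\operatorname{diam}C$. This estimate fails for $n\ge3$, although the convergence results of [16] are not affected. It is natural to ask whether a better rule would make it true.

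Call a triangulation of the unit $n$-simplex a *rule*. It has *factor at most* $\varepsilon$ if its affine copy in every Euclidean $n$-simplex has mesh size at most $\varepsilon$ times the diameter of that simplex. Let $N(n,\varepsilon)$ be the least number of $n$-simplices in such a rule.

Several rules are classical. The barycentric subdivision has $(n+1)!$ simplices and factor $n/(n+1)$. The rule in [16] is the edgewise subdivision of Freudenthal [10], see also Edelsbrunner and Grayson [9]. Bey [4] proved its optimality with respect to the number of congruence classes. It needs at least $(n/2\varepsilon)^n$ simplices to reach a factor $\varepsilon<1$, whereas a comparison of volumes gives only $N(n,\varepsilon)\ge\varepsilon^{-n}$. We know of no earlier work narrowing this gap of order $n^n$.

Related questions have been studied. The rate at which repeated dissection reduces diameters is considered in [17]. Kearfott [11] showed that $n$ rounds of longest edge bisection give $2^n$ pieces whose Euclidean diameters are at most $\sqrt3/2$ times the original one, but these pieces depend on the shape of the simplex. Avvakumov and Karasev [2] proved an exponential lower bound for periodic triangulations of $R^n$.

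In this paper we close the gap. For all $n\ge1$ and $0<\varepsilon<1$ we prove that
$$\tfrac1{15}\,\varphi(n,\varepsilon)\le N(n,\varepsilon)^{1/n}\le 21000\,\varphi(n,\varepsilon),\qquad \varphi(n,\varepsilon)=n^{1/4}+\frac{\sqrt{(1-\varepsilon)n}}{\varepsilon}. \tag{1.1}$$
The constants are not optimized. For small $d$, the best factor attainable with $d^{-n}$ simplices is therefore of order $\sqrt n\,d$. It lies between the factor $d$ stated in [16] and the factor $\lceil n/2\rceil d$ of the rule used there.

The loss of $\sqrt n$ is not confined to rules. For every polytope and every norm, the average volume of the simplices of a sufficiently fine triangulation is at most $(O(1)/\sqrt n)^n$ times the volume of a ball whose radius is the mesh size. In a suitable norm a single simplex of the same diameter can have $4^{-n}$ times that volume, so the proof must use how the simplices fit together. We do this by replacing the weighted mean of the vertices of a simplex with a kind of median. The resulting map stays close to the identity and yet compresses every simplex of large volume.

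Section 2 collects definitions and known results. Section 3 computes the worst-case mesh size of the V-triangulation. The lower bounds are proved in Section 4 and the matching rules are constructed in Section 5. Section 6 returns to the algorithm and discusses the scope of the results.

## 2. PRELIMINARIES

Triangulations are finite, geometric and face-to-face, and their vertices may lie anywhere in the polytope. We write $\#T$ for the number of full-dimensional simplices of $T$. The Euclidean norm is $|\cdot|$ and the unit vectors are $\mathbf e_j$. Throughout, $r=n+1$ and
$$S=\Big\{x\in R^{r}\;\Big|\;x\ge0,\ \sum_{j=0}^n x_j=1\Big\}.$$
For $x,y\in S$ put
$$\rho(x,y)=\tfrac12\sum_j|x_j-y_j|=1-\sum_j\min\{x_j,y_j\}. \tag{2.1}$$
For a triangulation $T$ of $S$, let $\rho(T)$ be the largest $\rho$-distance between two points of one simplex. By convexity it is attained at two vertices.

**Lemma 2.1.** For every affine map $A$ from $S$ to a normed space and every $\sigma\in T$,
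$$\operatorname{diam}A(\sigma)\le\rho(T)\operatorname{diam}A(S).$$
No smaller constant is valid for all affine bijections of $S$ onto simplices in Euclidean $R^n$.

*Proof.* For distinct $x,y\in S$, the positive and negative parts of $x-y$ give $x-y=\rho(x,y)(p-q)$ with $p,q\in S$. This proves the inequality.

Now let $x,y$ attain $\rho(T)$ and let $|u|=1$. Put $A(\mathbf e_j)=u$ if $x_j>y_j$, and $A(\mathbf e_j)=0$ otherwise. Then $\operatorname{diam}A(S)=1$ and $|A(x)-A(y)|=\rho(T)$. This map is a limit of affine bijections onto $n$-simplices. □

Hence $N(n,\varepsilon)=\min\{\#T\mid\rho(T)\le\varepsilon\}$.

We shall use the following standard consequence of Sperner's lemma.

**Lemma 2.2.** A continuous map $S\to S$ that sends every face into itself is onto.

We also need some facts on triangulations, for which see [7].

Generic heights on the vertices of a polytope define a *regular triangulation*. A full-dimensional simplex spanned by vertices belongs to it if and only if the affine function interpolating its heights is below the heights of all other vertices. On each face this induces the regular triangulation defined by the same heights. On a join of polytopes it is the join of the triangulations of the factors.

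Two triangulated polytopes with linearly ordered vertices determine a *staircase triangulation* of their product. It is compatible with passing to faces, and it divides the product of an $a$-simplex and a $b$-simplex into $\binom{a+b}{a}$ simplices without new vertices.

The next theorem is used only for Theorem 4.4 and its corollary. Part (i) is due to Milman, part (ii) to Bourgain and Milman, and part (iii) to John; see [14]. In (iv), the inclusion is classical and the inequality is due to Rogers and Shephard [15]. All ellipsoids are centred at $0$.

**Theorem 2.3.** There is an absolute constant $\kappa$ such that the following holds for every convex body $P=-P$ in $R^n$, with polar body $P^\circ$, and for every convex body $C$ with centroid $0$.

(i) Some ellipsoid $E$ satisfies $\operatorname{vol}(P+E)\le\kappa^n\operatorname{vol}(P\cap E)$.

(ii) $\operatorname{vol}P\cdot\operatorname{vol}P^\circ\ge(\kappa n)^{-n}$.

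(iii) Some ellipsoid $E$ satisfies $E\subset P\subset\sqrt n\,E$.

(iv) $-C\subset nC$ and $\operatorname{vol}(C-C)\le4^n\operatorname{vol}C$.

## 3. THE MESH SIZE OF THE V-TRIANGULATION

We recall the construction in [16, Section 5]. Let $C$ be a simple $n$-polytope and let $v\in C$ be the starting point. In every face not containing $v$ an arbitrary relative interior point is chosen, called the projection of $v$. A coarse $n$-simplex has vertices $u^0=v,u^1,\dots,u^n$, where $u^j$ is the projection on the $(j-1)$-dimensional member of a chain of such faces.

Put $q(j)=u^{j+1}-u^j$ for $0\le j<n$, and let $d^{-1}$ be a positive integer. The small simplices have vertices
$$w^1=v+d\sum_jR(j)q(j),\qquad w^{i+1}=w^i+dq(\pi_i)\quad(i=1,\dots,n).$$
Here $d^{-1}-1\ge R(0)\ge\dots\ge R(n-1)\ge0$ are integers, and $\pi$ is a permutation of $0,\dots,n-1$ in which $j$ precedes $j+1$ whenever $R(j)=R(j+1)$. Taking $u^j=\mathbf e_j$ defines a rule $G^d$ with $d^{-n}$ simplices.

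**Theorem 3.1.** Let $h=\min\{d^{-1},\lceil n/2\rceil\}$. Then $\rho(G^d)=hd$, and the V-triangulation has mesh size at most $hd\cdot\operatorname{diam}C$. If $C$ is a regular Euclidean simplex, this bound is the supremum of the mesh size over the choices of $v$ and its projections.

*Proof.* Every edge is of the form $d\sum_{j\in J}q(j)$. The set $J$ consists of at most $\lceil n/2\rceil$ runs of consecutive integers, and the sum over a run is a difference $u^b-u^a$. Since also $\rho\le1$, we get $\rho(G^d)\le hd$. Lemma 2.1 gives the bound on the mesh size.

Take $R(j)=\max\{h-1-\lfloor j/2\rfloor,0\}$. Let $\pi$ list $0,2,\dots,2h-2$ first and then the other indices in increasing order. If $j+1$ precedes $j$, then $j$ is odd and $j\le2h-3$, so that $R(j)>R(j+1)$. These parameters therefore define a simplex, and
$$w^{h+1}-w^1=d\sum_{i=0}^{h-1}(u^{2i+1}-u^{2i}). \tag{3.1}$$
For $u^j=\mathbf e_j$ this edge has $\rho$-length $hd$.

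Finally, let $[a,b]$ be an edge of a regular simplex $C$, and take a chain of faces beginning with $\{b\}\subset[a,b]$. Choose $v$ in the interior of $C$ near $a$. Then $u^1=b$, and for $j\ge2$ we may choose $u^j$ near $a$ if $j$ is even and near $b$ if $j$ is odd. The vector (3.1) tends to $hd(b-a)$. □

The estimate $d\cdot\operatorname{diam}C$ thus fails whenever $n\ge3$ and $d\le\frac12$. It is correct if the projections are the orthogonal projections of $v$ on the affine hulls of the faces. In that case $q(1),\dots,q(n-1)$ and $v-u^n$ are mutually orthogonal with sum $-q(0)$, so no edge is longer than $d|q(0)|$. On a general polytope, however, the orthogonal projections need not lie in the faces.

## 4. LOWER BOUNDS

In this section a point $x$ of an $n$-simplex $\sigma\in T$ is written as $x=\sum_{a=0}^n\lambda_aw^a$, where $w^0,\dots,w^n$ are the vertices of $\sigma$ and $\lambda\in S$. The positive weights and their vertices depend only on $x$. For $a=1,\dots,n$, the symbol $\partial_a$ denotes differentiation with respect to $\lambda$ in the direction $\mathbf e_a-\mathbf e_0$.

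**Theorem 4.1.** If $T$ triangulates $S$ and $\rho(T)\le\varepsilon<\frac12$, then
$$\#T\ge\Big(\frac{(1-2\varepsilon)\sqrt n}{6\varepsilon}\Big)^n .$$

*Proof.* Given $x$, let $W,W',W''$ be independent random vertices, each equal to $w^a$ with probability $\lambda_a$. Define
$$m_j(x)=\mathbb E\operatorname{med}(W_j,W'_j,W''_j),\qquad g_j(x)=\mathbb E|W_j-W'_j|,$$
where med is the median of three numbers. The map $m$ is continuous and nonnegative, and on each simplex it is a polynomial in $\lambda$. Moreover $\sum_jg_j\le2\varepsilon$.

The median of three numbers lies between any two of them. Since $\mathbb EW=x$, this gives $|m_j-x_j|\le g_j$, and hence
$$s:=\sum_jm_j\ge1-2\varepsilon.$$
If $x_j=0$ then $m_j(x)=0$. By Lemma 2.2 the map $\Phi=m/s$ is onto $S$.

On a simplex $\sigma$ we have
$$\partial_am_j=3\,\mathbb E\big[\operatorname{med}(w^a_j,W_j,W'_j)-\operatorname{med}(w^0_j,W_j,W'_j)\big].$$
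Both medians lie between $W_j$ and $W_j'$, so $|\partial_am_j|\le3g_j$. The absolute Jacobian of $\lambda\mapsto\Phi$, as a map from $S$ to $S$, is
$$|\det(\Phi,\partial_1\Phi,\dots,\partial_n\Phi)|=s^{-n-1}|\det(m,\partial_1m,\dots,\partial_nm)|.$$
Expand along the first column and apply Hadamard's inequality to the rows of each minor. By the inequality of the arithmetic and geometric means, the Jacobian is at most
$$s^{-n-1}\sum_jm_j\prod_{i\ne j}(3\sqrt n\,g_i)\le\Big(\frac{6\varepsilon}{(1-2\varepsilon)\sqrt n}\Big)^n .$$
This bounds $\operatorname{vol}\Phi(\sigma)/\operatorname{vol}S$. As the sets $\Phi(\sigma)$ cover $S$, the theorem follows. □

For factors close to one it suffices to move the vertices within their faces, a device used for cubes by Bliss and Su [6].

**Theorem 4.2.** If $T$ triangulates $S$ and $\rho(T)\le\varepsilon<1$, then
$$\#T\ge\Big(\frac1e\max\big\{\sqrt{(1-\varepsilon)r},\ r^{1/4}\big\}\Big)^r .$$

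*Proof.* Suppose that each vertex $w$ is assigned a Euclidean unit vector $u(w)\ge0$ with the same support as $w$. Suppose also that $y(x)=\sum_a\lambda_au(w^a)$ satisfies $|y(x)|\ge\beta>0$ for all $x$.

By Lemma 2.2, applied to $y/\sum_jy_j$, every ray in $R^r_+$ contains a point $y(x)$. The nonnegative part of the unit ball is therefore covered by the sets
$$\beta^{-1}\operatorname{conv}\{0,u(w^0),\dots,u(w^n)\},$$
one for each $n$-simplex. Each has volume at most $\beta^{-r}/r!$, and together they cover the cube $[0,r^{-1/2}]^r$. Hence
$$\#T\ge r!\,\beta^rr^{-r/2}\ge(\beta\sqrt r/e)^r. \tag{4.1}$$

First take $u_j(w)=\sqrt{w_j}$. By (2.1), $u(w^a)\cdot u(w^b)\ge1-\varepsilon$, so (4.1) holds with $\beta=\sqrt{1-\varepsilon}$.

Next let $u(w)$ be the normalized indicator vector of the support of $w$, and let $s_a$ be the size of the support of $w^a$. The supports of $w^a$ and $w^b$ intersect because $\varepsilon<1$. Thus $u(w^a)\cdot u(w^b)\ge(s_as_b)^{-1/2}$, which gives
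$$|y|\ge\sum_a\lambda_as_a^{-1/2}.$$
We also have
$$|y|\ge r^{-1/2}\sum_jy_j=r^{-1/2}\sum_a\lambda_as_a^{1/2}.$$
Multiplying and using the Cauchy–Schwarz inequality, we get $|y|^2\ge r^{-1/2}$. So (4.1) also holds with $\beta=r^{-1/4}$. □

**Corollary 4.3.** $N(n,\varepsilon)^{1/n}\ge\varphi(n,\varepsilon)/15$ for all $n\ge1$ and $0<\varepsilon<1$.

*Proof.* Write $N=N(n,\varepsilon)$ and note that $N^{1/n}\ge N^{1/r}$. Theorem 4.2 gives $n^{1/4}\le3N^{1/n}$. Furthermore $\sqrt{(1-\varepsilon)n}/\varepsilon\le12N^{1/n}$, by Theorem 4.1 if $\varepsilon\le\frac14$ and by Theorem 4.2 otherwise. □

A general norm has no preferred coordinates in which to take medians. We therefore define the median by minimizing a convex function. The argument is modelled on the barycentre method of Besson, Courtois and Gallot [3]. The function is a logarithmic Laplace transform, whose use in convex geometry we take from Klartag [12].

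**Theorem 4.4.** There is an absolute constant $c>0$ with the following property. Let $\|\cdot\|$ be a norm on $R^n$ with unit ball $K$. Let $T$ be a triangulation of an $n$-polytope $C$ with mesh size at most $\delta$ in this norm. Then
$$\#T\ge\Big(\frac{c\sqrt n}{\delta}\Big)^n\frac{\operatorname{vol}C_\delta}{\operatorname{vol}K},\qquad\text{where } C_\delta=\{y\mid y+4\sqrt n\,\delta K\subset C\}.$$

*Proof.* Rescaling the norm, we may assume $\delta=1$.

*Step 1: an auxiliary body.* Put $P=nK^\circ$. Let $E_1$ and $E_2$ be the ellipsoids given for $P$ by (i) and (iii) of Theorem 2.3, with support functions $h_1$ and $h_2$. The ellipsoid $E$ with support function $(h_1^2+h_2^2)^{1/2}$ contains both and is contained in $E_1+P$. Let $L=P\cap E$. Then
$$\operatorname{vol}L\ge\operatorname{vol}(P\cap E_1)\ge\kappa^{-n}\max\{\operatorname{vol}P,\operatorname{vol}E\}.$$
Together with (ii) this gives
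$$\frac{\operatorname{vol}E}{(\operatorname{vol}L)^2}\le\frac{\kappa^{2n}}{\operatorname{vol}P}\le\kappa^{3n}\operatorname{vol}K. \tag{4.2}$$
Since $n^{-1/2}P\subset L\subset P$, the support function $h$ of $L$ satisfies
$$\sqrt n\,\|z\|\le h(z)\le n\|z\|. \tag{4.3}$$

*Step 2: a convex function.* Define
$$\Lambda(z)=\log\Big(\frac1{\operatorname{vol}L}\int_Le^{z\cdot\xi}\,d\xi\Big).$$
Clearly $\Lambda\le h$, and $\Lambda\ge0$ because $L=-L$. Choose $\bar\xi\in L$ with $z\cdot\bar\xi=h(z)$. Restricting the integral to $(\bar\xi+L)/2\subset L$ and using $\Lambda(z/2)\ge0$, we obtain
$$\Lambda(z)\ge\tfrac12h(z)-n\log2. \tag{4.4}$$

The gradient and the Hessian of $\Lambda$ at $z$ are the mean and the covariance matrix of the density $e^{z\cdot\xi-\Lambda(z)}/\operatorname{vol}L$ on $L$. In particular $\nabla\Lambda(z)\in E$ and the Hessian is positive definite.

This density is at most $e^{h(z)}/\operatorname{vol}L$, so its entropy is at least $\log\operatorname{vol}L-h(z)$. A density with covariance matrix $\Sigma$ has entropy at most the Gaussian value $\frac12\log\det(2\pi e\Sigma)$. Therefore
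$$\det\nabla^2\Lambda(z)\ge(2\pi e)^{-n}e^{-2h(z)}(\operatorname{vol}L)^2. \tag{4.5}$$

*Step 3: the median.* For $x\in C$ let $m(x)$ be the point $y\in R^n$ that minimizes $\sum_a\lambda_a\Lambda(w^a-y)$. It exists by (4.4) and is unique by strict convexity. By the implicit function theorem $m$ is smooth on each simplex. The definitions agree on common faces, so $m$ is continuous on $C$.

Convexity, comparison with $y=x$, and (4.3) give
$$\Lambda(x-m)\le\sum_a\lambda_a\Lambda(w^a-m)\le\sum_a\lambda_a\Lambda(w^a-x)\le n.$$
By (4.4), $h(x-m)\le4n$. Consequently
$$\|x-m(x)\|\le4\sqrt n\qquad\text{and}\qquad h(w^a-m(x))\le5n\ \text{ for all }a. \tag{4.6}$$
For $y\in C_1$ the map $x\mapsto y+x-m(x)$ thus sends $C$ into itself. By Brouwer's theorem it has a fixed point, so $m(C)\supset C_1$.

*Step 4: the image of a simplex.* Put $\xi^a=\nabla\Lambda(w^a-m)$ and $H=\sum_a\lambda_a\nabla^2\Lambda(w^a-m)$. Differentiating the identity $\sum_a\lambda_a\xi^a=0$ yields
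$$H\,\partial_am=\xi^a-\xi^0 .$$
By (4.5), (4.6) and the concavity of $\log\det$,
$$\det H\ge(2\pi e^{11})^{-n}(\operatorname{vol}L)^2 .$$

A simplex in the Euclidean unit ball has volume at most $2^n/n!$, and that ball has volume at least $(2/\sqrt n)^n$. Since all $\xi^a$ lie in the ellipsoid $E$, it follows that
$$\frac1{n!}|\det(\xi^1-\xi^0,\dots,\xi^n-\xi^0)|\le(e/\sqrt n)^n\operatorname{vol}E .$$
The parameters $(\lambda_1,\dots,\lambda_n)$ range over a set of volume $1/n!$. Integrating the Jacobian of $m$ and using (4.2), we get
$$\operatorname{vol}m(\sigma)\le(2\pi e^{12}\kappa^3/\sqrt n)^n\operatorname{vol}K .$$
The sets $m(\sigma)$ cover $C_1$, which proves the theorem. □

For fixed $C$ and $K$, the volume of $C_\delta$ tends to that of $C$ as $\delta\to0$. This gives the form of the bound stated in the abstract. The next corollary expresses it in terms of the quantity $\gamma$ of [16].

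**Corollary 4.5.** Let $T$ triangulate an $n$-polytope $C$ and let $0<\varepsilon\le1/(8(n+1)\sqrt n)$. If
$$\max_{\sigma\in T}\operatorname{diam}f(\sigma)\le\varepsilon\operatorname{diam}f(C)$$
for every affine $f:R^n\to R^n$, then $\#T\ge(c\sqrt n/(8\varepsilon))^n$.

*Proof.* Maps of rank one show that in every direction the width of $\sigma$ is at most $\varepsilon$ times the width of $C$. Thus $T$ has mesh size at most $\varepsilon$ in the norm with unit ball $K=C-C$.

Put the centroid of $C$ at $0$. By Theorem 2.3(iv), $K\subset(n+1)C$, so $C_\varepsilon\supset\frac12C$. Also $\operatorname{vol}K\le4^n\operatorname{vol}C$. Now apply Theorem 4.4. □

## 5. RULES ATTAINING THE BOUNDS

Our rules are radial projections of surfaces built from products of simplices. We triangulate these products with random heights. The following lemma is only a tool, and we claim no novelty for it. Its proof combines the exponential race behind the logit model with the kind of first moment computation used for random Delaunay triangulations, see Miles [13].

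**Lemma 5.1.** Let a polytope be affinely isomorphic to a product of $k$ simplices of dimensions $l_1,\dots,l_k\ge0$ with sum $t$. Give each vertex $p$ the height $\log\omega_p$, where the $\omega_p$ are independent exponential variables with mean one. The regular triangulation $T$ satisfies
$$\mathbb E\,\#T\le\pi^t\Big(\frac{t!}{l_1!\cdots l_k!}\Big)^{1/2}\le(\pi\sqrt k)^t .$$

*Proof.* The heights are almost surely generic. We may assume that $t\ge1$ and that the vertex set is $\prod_i\{0,\mathbf e_1,\dots,\mathbf e_{l_i}\}\subset R^t$. For $\theta\in R^t$ let $\mu_\theta$ be the probability distribution on the vertices proportional to $e^{\theta\cdot p}$. Every affine function of $p$ equals $\log(\tau\mu_\theta(p))$ for exactly one pair $\tau>0$, $\theta\in R^t$.

For vertices $p_0,\dots,p_t$, let $\Delta(p_0,\dots,p_t)$ be the absolute determinant of the vectors $(1,p_i)$. If it is nonzero, the substitution $\omega_{p_i}=\tau\mu_\theta(p_i)$ is a bijection from $(0,\infty)\times R^t$ onto $(0,\infty)^{t+1}$. By passing to logarithms one finds that its Jacobian is $\Delta\,\tau^t\prod_i\mu_\theta(p_i)$.

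The points $p_i$ span a simplex of $T$ exactly when $\omega_p>\tau\mu_\theta(p)$ for all other vertices $p$. The probability of these inequalities, multiplied by the joint density of the $\omega_{p_i}$, is $\prod_pe^{-\tau\mu_\theta(p)}=e^{-\tau}$. Integrating over $\tau$, we find that the simplex occurs with probability
$$t!\,\Delta(p_0,\dots,p_t)\int\prod_i\mu_\theta(p_i)\,d\theta .$$

Let $X_0,\dots,X_t$ be independent with distribution $\mu_\theta$ and covariance matrix $\Sigma_\theta$. Expansion of the determinant gives $\mathbb E\,\Delta(X_0,\dots,X_t)^2=(t+1)!\det\Sigma_\theta$. Summing over all simplices, we obtain
$$\mathbb E\,\#T=\frac1{t+1}\int\mathbb E\,\Delta(X_0,\dots,X_t)\,d\theta\le\sqrt{t!}\int\sqrt{\det\Sigma_\theta}\,d\theta .$$

As $\mu_\theta$ is a product measure, the last integral is a product $\prod_iJ_{l_i}$ of the corresponding integrals for single simplices. Consider an $l$-simplex with vertex probabilities $x_0,\dots,x_l$. Its covariance matrix is the Jacobian matrix of $\theta\mapsto(x_1,\dots,x_l)$ and has determinant $x_0x_1\cdots x_l$. Hence
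$$J_l=\int(x_0\cdots x_l)^{-1/2}dx_1\cdots dx_l=\frac{\pi^{(l+1)/2}}{\Gamma((l+1)/2)} .$$
Thus $J_0=1$, $J_1=\pi$ and $J_{l+2}=2\pi J_l/(l+1)$. Since $2\sqrt2<\pi$, induction gives $J_l\sqrt{l!}\le\pi^l$. This proves the first inequality. The second follows from the multinomial theorem. □

**Theorem 5.2.** $N(n,\varepsilon)\le(21\sqrt n/\varepsilon)^n$ for all $n\ge1$ and $0<\varepsilon<1$.

*Proof.* Let $k=\lceil r/\varepsilon\rceil-r$. For each integer vector $z\ge0$ in $R^r$ with coordinate sum $k$, and each index $j$, consider the $n$-cube
$$Q(z,j)=\{y\mid z_i\le y_i\le z_i+1\text{ for all }i,\ y_j=z_j+1\}.$$
These $r\binom{k+n}n$ cubes are faces of the integer grid, so they meet in common faces.

We claim that for each $x\in S$ the ray $\{tx\mid t>0\}$ meets their union exactly once. List, with multiplicity, the times $t_1\le t_2\le\cdots$ at which a coordinate of $tx$ reaches a positive integer. If $tx\in Q(z,j)$, then at most $k$ of these events occur before time $t$ and at least $k+1$ occur by time $t$. So $t=t_{k+1}$. Conversely, let $z_i$ count those of the first $k$ events that belong to coordinate $i$, and let event $k+1$ belong to coordinate $j$. Then $t_{k+1}x\in Q(z,j)$. This proves the claim.

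Give the grid points independent heights as in Lemma 5.1 and triangulate all the cubes. Each cube lies in a hyperplane missing the origin. The projection $y\mapsto y/\sum_iy_i$ therefore takes simplices to simplices, and by the claim it produces a triangulation $T$ of $S$.

The image of $Q(z,j)$ lies in
$$\{x\in S\mid x\ge z/(k+r)\}. \tag{5.1}$$
By (2.1), $\rho(T)\le r/(k+r)\le\varepsilon$. Finally, use $k+n\le r/\varepsilon$, $r\le2n$, $r\le2^n$ and $n!\ge(n/e)^n$ to get
$$\mathbb E\,\#T\le r\,\frac{(r/\varepsilon)^n}{n!}\,\pi^n\sqrt{n!}\le(4\pi\sqrt{en}/\varepsilon)^n\le(21\sqrt n/\varepsilon)^n .$$
Some choice of the heights satisfies this bound. □

Theorem 5.2 matches the lower bound unless $\varepsilon$ is close to one. For the remaining range we use an idea of Adiprasito, Avvakumov and Karasev [1]. To avoid edges between disjoint faces, they divide the coordinates into groups and allow a vertex to use several coordinates in at most one group. We need in addition a quantitative overlap and a count of the simplices. We obtain both from a Minkowski sum built on top of Theorem 5.2.

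**Theorem 5.3.** If $g$ is an integer with $1\le g\le\sqrt r$, then
$$N\Big(n,1-\frac1{6g}\Big)\le\big(6000\sqrt{n/g}\big)^n .$$

*Proof.* *Step 1: a first triangulation.* Divide the $r$ coordinates into $g^2$ nonempty blocks of size at most $\lceil r/g^2\rceil$, indexed by pairs $(i,l)$ with $1\le i,l\le g$. Each block spans a face of $S$ of dimension at most $r/g^2$. Triangulate each such face by Theorem 5.2 with $\varepsilon=\frac12$, leaving it unchanged if it is a point.

The join $T_0$ of these triangulations is a triangulation of $S$ with
$$\#T_0\le(42\sqrt r/g)^n. \tag{5.2}$$
Its vertex set $W$ is divided into *classes* $W_{il}$, one for each block. We call $W_i=\bigcup_lW_{il}$ a *row*.

*Step 2: a polytope.* Choose distinct numbers $c_w\in[1,2]$ for $w\in W$, and define in $R^W$
$$A=\sum_i\operatorname{conv}\big(\{0\}\cup\{c_w\mathbf e_w\mid w\in W_i\}\big),$$
$$B_i=\sum_l\operatorname{conv}\big(\{0\}\cup\{\mathbf e_w\mid w\in W_{il}\}\big),$$
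$$B=\operatorname{conv}\bigcup_iB_i,\qquad Q=A+B .$$
Every point of $Q$ has coordinate sum at most $3g$.

For an $n$-simplex $\sigma$ of $T_0$, let $Q_\sigma$ be the face of $Q$ on which all coordinates other than those of the vertices of $\sigma$ vanish. It is given by the same formulas with $W$ restricted to these $r$ vertices. It has dimension $r$, and with a point $y$ it contains every $y'$ with $0\le y'\le y$.

Hence each facet of $Q_\sigma$ not containing $0$ has an outer normal $\theta\ge0$. We call these facets *upper*. The radial projection
$$y\mapsto\sum_wy_ww\Big/\sum_wy_w \tag{5.3}$$
maps their union bijectively onto $\sigma$ and is projective on each of them.

*Step 3: the upper facets.* Fix $\sigma$, restrict all rows and classes to its vertices, and let $F$ be an upper facet with normal $\theta$. Call a row or class *active* if $\theta$ is positive somewhere on it. For an active row let $M_i$ be the set of maximizers of $c_w\theta_w$ on $W_i$. For an active class let $M_{il}$ be the set of maximizers of $\theta_w$ on $W_{il}$. Then $M_i$ meets only active classes. Since the $c_w$ are distinct,
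$$M_i\cap M_{il}\text{ has at most one element.} \tag{5.4}$$

We have $F=F_A+F_B$, where $F_A$ and $F_B$ are the faces of $A$ and $B$ maximizing $\theta$.

The face $F_A$ is a product of $g$ simplices. Its factor for an active row is $\operatorname{conv}\{c_w\mathbf e_w\mid w\in M_i\}$, and for any other row it is the whole summand.

To describe $F_B$, let $\beta>0$ be the maximum of $\theta$ on $B$. Let $I$ be the set of indices $i$ for which this maximum is attained on $B_i$, and let $F_i$ be the corresponding face of $B_i$. Then $F_i$ is a product of $g$ simplices. Its factor for an active class is $\operatorname{conv}\{\mathbf e_w\mid w\in M_{il}\}$, and for any other class it is the whole summand. The faces $F_i$, $i\in I$, use disjoint sets of coordinates and lie in the hyperplane $\theta\cdot y=\beta\ne0$. So $F_B$ is their join.

The facet $F$ is determined by two sets of vertices of $\sigma$: the union of the $M_i$, and the union of the $M_{il}$ with $i\in I$. Thus $Q_\sigma$ has at most $4^r$ upper facets.

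We next show that addition is an affine isomorphism from $F_A\times F_B$ onto $F$. Let $y$ be a vector parallel to both $F_A$ and $F_B$, and let $y^i$ be its part in row $i$. For $i\notin I$ we have $y^i=0$.

Let $i\in I$. Since $y$ is parallel to $F_A$, the vector $y^i$ is supported on $M_i$ and $\theta\cdot y^i=0$. Since $y$ is parallel to $F_B$, the vector $y^i$ lies in the linear span of $F_i$. Hence there is a number $\alpha$ such that, in every active class of the row, $y^i$ is supported on $M_{il}$ and has coordinate sum $\alpha$. Then $\alpha\beta=\theta\cdot y^i=0$, so $\alpha=0$, and (5.4) gives $y^i=0$. Thus $y=0$, as required.

*Step 4: the triangulation.* Give the vertices of $A$ and $B$ independent heights as in Lemma 5.1, and fix linear orders on them. This is done once in $R^W$, for all $\sigma$ simultaneously. Triangulate every upper facet $F\cong F_A\times F_B$ by the staircase product of the two regular triangulations.

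A face of $Q$ is the sum of a unique face of $A$ and a unique face of $B$. These triangulations therefore agree on common faces, also for different $\sigma$. Projection by (5.3) gives a triangulation $T$ of $S$.

The number of simplices in $F$ is at most $2^n$ times the product of the numbers in $F_A$ and in the $F_i$, $i\in I$. These numbers are independent, and the dimensions of the faces add up to at most $n$. By Lemma 5.1 the expected number of simplices in $F$ is at most $(2\pi\sqrt g)^n$. With (5.2) we obtain
$$\mathbb E\,\#T\le(42\sqrt r/g)^n\,4^r\,(2\pi\sqrt g)^n\le\big(6000\sqrt{n/g}\big)^n .$$

*Step 5: the factor.* Two vertices $x,x'$ of a simplex of $T$ are projections of vertices $a+b$ and $a'+b'$ of one upper facet $F_A+F_B$ of some $Q_\sigma$. The vertex $b$ lies in some $F_i$, so it has coordinate sum one on every active class of row $i$. The vertex $a'$ has a coordinate $c_w\ge1$ with $w\in M_i$, and $w$ belongs to an active class $W_{il}$.

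Both $a+b$ and $a'+b'$ thus have coordinate sum at least one on this class, out of a total of at most $3g$. Hence $x\ge p/(3g)$ and $x'\ge p'/(3g)$, where $p$ and $p'$ are convex combinations of the vertices of $\sigma$ in $W_{il}$. By Step 1, $\rho(p,p')\le\frac12$. Now (2.1) gives $\rho(x,x')\le1-1/(6g)$. □

We can now prove the main theorem.

**Theorem 5.4.** The inequalities (1.1) hold for all $n\ge1$ and $0<\varepsilon<1$.

*Proof.* The lower bound is Corollary 4.3. Put $\eta=1-\varepsilon$. If $\eta\ge\frac16$, Theorem 5.2 gives $N(n,\varepsilon)^{1/n}\le21\sqrt6\,\varphi(n,\varepsilon)$.

Otherwise let $g=\lfloor\min\{1/(6\eta),\sqrt r\}\rfloor\ge1$. Then $1-1/(6g)\le\varepsilon$ and $1/g\le\max\{12\eta,2/\sqrt n\}$. Theorem 5.3 gives
$$N(n,\varepsilon)^{1/n}\le6000\sqrt{12}\,\varphi(n,\varepsilon)\le21000\,\varphi(n,\varepsilon).\qquad\square$$

## 6. REMARKS

Any rule can underlie the algorithm of [16]. Give $v$ the label $0$, and give its projection on a $j$-dimensional face the label $j+1$. Every coarse $n$-simplex carries each label once, so the label-preserving copies of a rule agree on common faces. They form a triangulation of $C$ that triangulates the join of $v$ with every face not containing it, as required in [16, Section 3].

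By Lemma 2.1 and Theorem 5.2, a mesh size of at most $\varepsilon\cdot\operatorname{diam}C$ is then guaranteed, in every norm, with at most $(21\sqrt n/\varepsilon)^n$ simplices per coarse simplex. The V-triangulation needs at least $(n/2\varepsilon)^n$ for the same guarantee. Our rules are obtained by a probabilistic argument, and we give no replacement step as simple as that of [16, Table 1]. Our lower bounds count the simplices of a triangulation, not the pivot steps of a particular run.

For fixed $\varepsilon$ and large $n$, the lower bounds cannot be proved from the covering property alone. The sets (5.1) are simplices of $\rho$-diameter at most $\varepsilon$ that cover $S$, and there are at most $(2e/\varepsilon)^n$ of them. Requiring the simplices to form a triangulation therefore costs a factor $n^{n/2}$, up to exponential terms. In particular, no assignment of weights to volume, such as the hyperbolic volume used for cubes in [5], can give (1.1). We do not know what happens for dissections that are not face-to-face.

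The order $\sqrt n$ in Theorem 4.4 and Corollary 4.5 cannot be increased, as Theorem 5.2 shows when $C$ is a simplex and $K=C-C$. We leave open whether the bound of Theorem 4.4 is attained, up to an exponential factor, for every norm.
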